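# Minimax Rates for Selectively Labeled Data from Decision-makers of Unknown Leniency

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a classifier can be learned from selectively labeled data when decision-makers use an unobserved feature additively on the logit scale. Chen, Li and Mao (2025) use this decision model as their benchmark for partial identification, and both of their learning rules can be inconsistent in it. Suppose the most lenient decision-maker accepts a fraction $s$ of the units and accepts every unit with probability at least $c$. We prove that the best achievable excess risk from $N$ samples is $N^{-\frac1\pi\arcsin(c/\sqrt s)+o(1)}$, however many decision-makers there are. The exponent is strictly smaller than $\frac1\pi\arcsin\sqrt c$, its value when the decision-makers' leniencies are known. The upper bound aligns two candidate populations by free multiplicative convolution, and the lower bound shows that this alignment is optimal. Finally, slightly more than $\log N$ unlabeled second opinions restore the larger exponent, while $o(\log N)$ of them leave the exponent unchanged.

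## 1. Introduction

A lender learns whether an applicant repays only after approving the loan. A court learns whether a defendant returns only after granting release. If these decisions depend on information missing from the records, a classifier fitted to the labeled units can be wrong for the population at any sample size.

Chen, Li and Mao (2025), henceforth CLM, treat the random assignment of decision-makers as an instrumental variable (IV). They identify the classification risk under a homogeneity condition, which holds when decision-maker $j$ accepts with probability $g_j(X)+q(U)$. Here $X$ is observed and $U$ is not. When the condition fails, they minimize a worst-case risk over Manski-type bounds. Their experiments represent this second case by the "UC model", in which the same sum passes through a logistic function.

In the UC model their bounds depend only on the most lenient decision-maker. We ask how much can be gained from all the others.

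**Main Contributions** With $c$ and $s$ as in the abstract, we establish three results.

1. No learner has worst-case excess risk below $N^{-\frac1\pi\arcsin(c/\sqrt s)-o(1)}$, whatever the number, selection rates and caseloads of the other decision-makers (Section 4).
2. This rate is attained with about $\log^2N$ decision-makers (Sections 5 and 6.1). In contrast, the excess risk of CLM's two rules can stay at a positive constant.
3. If $n$ extra units are each shown to two decision-makers and no label is collected, the exponent rises to $\frac1\pi\arcsin\sqrt c$ once $n/\log N\to\infty$. It does not change when $n=o(\log N)$ (Section 6.2).

All proofs are in the appendices.

**Notations** We write $[K]=\{1,\dots,K\}$, $\sigma(t)=1/(1+e^{-t})$, $\Omega=\mathbb C\setminus(-\infty,0]$ and
$$\omega(b)=\tfrac2\pi\arcsin\sqrt b .$$
Unless stated otherwise, $C$ is a large constant depending only on $c$, $s$ and an exponent $\beta>0$.

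## 2. Related Work

**Selective Label Problem** Lakkaraju et al. (2017) use differences in leniency to evaluate predictions, and De-Arteaga et al. (2018) use agreement among experts to impute labels. Arnold et al. (2022) extrapolate outcomes across judges to a hypothetical judge who releases everyone. We find the minimax accuracy of that extrapolation in the decision model of CLM, the closest earlier work.

**Identification Analysis with IV** CLM build on Manski (1990) and Wang and Tchetgen Tchetgen (2018). Olivas-Martinez and Tchetgen Tchetgen (2026) sharpen IV bounds by limiting confounding within each instrument level, and the target generally remains partially identified. Sun et al. (2018) obtain identification when a logistic selection model is additive in the instrument and the label itself. We allow an arbitrary latent variable, as in Rasch (1960) and Rosenbaum (1987). Davezies et al. (2021) study related logistic mixtures in panels, where repeated observations of each unit identify the index. Here each unit receives one decision, so the index is an unknown nuisance.

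**Analytic Continuation** Power laws governed by harmonic measure are classical for extrapolation from *known* nodes. See Trefethen (2020), Grabovsky and Hovsepyan (2021) for Stieltjes functions, and Polyanskiy et al. (2017) for a statistical application. Our known-leniency benchmark follows that method. To our knowledge, the exact exponent for *unknown* nodes and the threshold for second opinions are new. We use the subordination theorem for free multiplicative convolution (Biane, 1998), in the fixed-point form of Belinschi and Bercovici (2007). The form of the answer was suggested by the subadditivity of capacity (Schiffer, 1941), and the lower bound splits singularities in the manner of Aronszajn (1935).

## 3. Problem Formulation

A unit has features $(X,U)$, a label $Y^\star\in[K]$ with $K\ge2$, a decision-maker $Z\in[J]$ and a decision $D\in\{0,1\}$. For $N$ independent units we observe $(X,Z,D)$, and we observe $Y^\star$ when $D=1$.

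### 3.1. Learning under Logit-additive Decisions

**Assumption 3.1.** The following hold.

1. **IV independence:** $Z\perp(U,Y^\star)\mid X$.
2. **Logit additivity:** $\mathbb P(D=1\mid X,U,Y^\star,Z=j)=\sigma(g_j(X)+q(X,U))$ for unknown real functions $g_j$ and $q$.
3. **Overlap:** $\max_j\sigma(g_j(X)+q(X,U))\ge c$ almost surely, for a known $c\in(0,1)$.

The third condition is a quantitative form of CLM's overlap assumption. The joint law of $(U,Y^\star)$ is otherwise unrestricted. We call $g_j$ the *leniency* of decision-maker $j$.

Except in Theorem 6.1, we fix one value of $X$ and suppress it. A *model* consists of the leniencies and the law of $(q,Y^\star)$, subject to Assumption 3.1. Define
$$\eta_k=\mathbb P(Y^\star=k),\qquad p_{jk}=\mathbb P(D=1,Y^\star=k\mid Z=j),\qquad s_j=\sum_kp_{jk},$$
and write $\|p\|=\max_j\sum_k|p_{jk}|$.

A *design* $\mathsf d$ specifies $J$, the selection rates $s_j>0$ and the law of $Z$. Its *top rate* is $\max_js_j$. Its *mesh* $\Delta$ is the largest gap between consecutive points of $\{0,s_1,\dots,s_J\}$. We fix $s\in(c,1)$ throughout.

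A *second opinion* shows a fresh unit to two decision-makers chosen by the learner. They decide independently given $U$, and only their two decisions are recorded. With $N$ samples and $n$ second opinions, the minimax excess risk is
$$\mathfrak R_{N,n}(\mathsf d)=\inf_{\hat t}\ \sup\ \mathbb E\big[\max_k\eta_k-\eta_{\hat t}\big].$$
The infimum is over possibly randomized learners, and the supremum is over models with the selection rates of $\mathsf d$.

### 3.2. Label Curves

Let $\bar g=\max_jg_j$, and define
$$\operatorname{logit}y_j=g_j-\bar g+\operatorname{logit}c,\qquad R=\exp(\operatorname{logit}c-\bar g-q).$$
Then $\max_jy_j=c$ and $R\in(0,1]$. Decision-maker $j$ accepts with probability $\kappa_R(y_j)$, where
$$\kappa_r(y)=\frac{y}{r+(1-r)y}.$$
Conversely, any law of $(R,Y^\star)$ on $(0,1]\times[K]$ and any $y_j\in(0,1)$ with $\max_jy_j\ge c$ define a model, because $\kappa_r(y)\ge y$ for $y\le1$.

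Put $P_k(y)=\mathbb E[\kappa_R(y)\mathbb I\{Y^\star=k\}]$ and $G=\sum_kP_k$. The *selection curve* $G$ is an increasing concave bijection of $(0,1]$, and $G(c)$ is the top rate. The *label curve* is $m=(P_k\circ G^{-1})_{k\in[K]}$. Its coordinates are nondecreasing and sum to its argument, so
$$p_j=m(s_j),\qquad\eta=m(1),\qquad\|m(w)-m(w')\|_1=|w-w'|.\tag{1}$$
The learner must extrapolate each $P_k$ to $y=1$ without knowing the nodes $y_j$.

**Example 1 (Both rules of CLM can be inconsistent).** Let $\eta=(0.4,0.6)$ and $U=Y^\star$, with $R=1/4$ in class 1 and $R=1$ in class 2. Take any $J\ge2$ and $y_1<\dots<y_J=c=1/5$.

Then $p_J=(0.2,0.12)$, and CLM's interval for $\eta_1$ is $[0.2,0.88]$. Its midpoint exceeds $1/2$, so their partial-identification rule selects class 1.

On $(0,1/5]$ we have $P_1'\ge0.625>P_2'=0.6$. Thus $p_{j1}-p_{j2}$ and $s_j$ both increase in $j$, and their covariance-ratio rule also selects class 1. Both rules have excess risk $0.2$ with infinite data.

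## 4. Lower Bounds on Classification Risk

**Known Leniency** We begin with a benchmark.

**Proposition 4.1.** For every design with top rate $s$, every $N\ge16$ and every $n$,
$$\mathfrak R_{N,n}(\mathsf d)\ge C^{-1}N^{-\omega(c)/2}.$$
This holds even if the learner is given the leniencies and the law of $q$.

**Unknown Leniency** Without that information, the problem is polynomially harder.

**Theorem 4.2.** Let $\beta>\omega(c^2/s)$. For every design with top rate $s$, every $N\ge16$ and every $n$,
$$\mathfrak R_{N,n}(\mathsf d)\ge C^{-1}(1-s)^{2n}N^{-\beta/2}.$$

The proof compares two explanations of the top rate. In the first, nearly every unit is accepted with probability close to $s$. In the second, some units are accepted almost certainly and the rest with probability close to $c$.

The first explanation permits label curves with singularities to the right of $1$. The second permits singularities to the left of $s$. The *difference* of the two curves can have both kinds, which lets it grow faster between $s$ and $1$ than either explanation alone allows.

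## 5. Stable Identification of Classification Risk

**Alignment of Two Models** Two models with similar observable laws may have very different selection curves. The next lemma puts them on a common scale. Let $\mathcal B$ be the class of functions $\int_{[0,1]}\kappa_r\,d\nu(r)$ with $\nu$ a finite positive measure, and let $\mathcal B_1=\{f\in\mathcal B:f(1)=1\}$.

**Lemma 5.1 (Alignment).** For any selection curves $G_1,G_2$, there are $\phi_1,\phi_2,G_*\in\mathcal B_1$ such that
$$G_1\circ\phi_1=G_2\circ\phi_2=G_*,\qquad\phi_1(z)\phi_2(z)=zG_*(z).\tag{2}$$
Moreover, $G_*(c^2/w)\le w$ whenever $\max_iG_i(c)\le w\le1$.

Equations (2) are the subordination equations of free multiplicative convolution. Composing the functions $P_k$ of model $i$ with $\phi_i$ keeps them in $\mathcal B$ and gives both models the selection curve $G_*$. The cost is that a decision-maker with rate $s$, who sat at $y=c$ in both models, now sits at $z=c^2/s$.

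**Stability of Conditional Probabilities** After alignment, the extrapolation problem is linear.

**Theorem 5.2.** Let $\beta<\omega(c^2/s)$. There is $C$ such that the following holds for all $J$, $K$ and $\varepsilon\in(0,1/2]$. Suppose two models satisfy $\|p^{(1)}-p^{(2)}\|\le\varepsilon$. Suppose also that the first has top rate at most $s$ and mesh at most $1/(C\log(1/\varepsilon))$. Then
$$\|\eta^{(1)}-\eta^{(2)}\|_1\le C\varepsilon^\beta.$$

The loss from $c$ to $c^2/s$ is caused by pairs whose selection curves are far apart.

**Theorem 5.3.** Let $\beta<\omega(c)$. There are $\tau>0$ and $C$, depending only on $c,s,\beta$, such that the following holds for all $\varepsilon\in(0,1/2]$. Suppose two models have the same selection rates, with top rate $s$ and mesh at most $1/(C\log(1/\varepsilon))$. If
$$\|p^{(1)}-p^{(2)}\|\le\varepsilon\quad\text{and}\quad\max_{[c/2,c]}|G_1-G_2|\le\tau,$$
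then $\|\eta^{(1)}-\eta^{(2)}\|_1\le C\varepsilon^\beta$.

**Discussions** The tolerance $\tau$ does not shrink with $\varepsilon$. Knowing the selection curve to a fixed accuracy therefore improves the exponent. This is why very few second opinions are needed below.

## 6. Minimax Learning

### 6.1. Learning by Projection

Given regression estimates $\hat p_{jk}(x)$ and a tolerance $\varepsilon_N$, proceed as follows at each $x$.

1. Choose a model that minimizes $\|p-\hat p(x)\|$ to within $\varepsilon_N$.
2. Let $\hat\eta(x)$ be its label distribution, and output $\hat t(x)\in\arg\max_k\hat\eta_k(x)$.

For measurability, take the first suitable member of a fixed sequence of models whose arrays $p$ are dense. The procedure uses neither the leniencies nor the true selection rates.

**Theorem 6.1.** Let $\beta<\omega(c^2/s)$, and let the feature space be arbitrary. Suppose $\mathbb E\|\hat p(X)-p(X)\|\le\varepsilon_N$, where $0<\varepsilon_N\le1/2$. Suppose that at every $x$ the top rate is at most $s$ and the mesh is at most $1/(C\log(1/\varepsilon_N))$. Then
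$$\mathbb E\big[\max_k\eta_k(X)-\eta_{\hat t(X)}(X)\big]\le\mathbb E\|\hat\eta(X)-\eta(X)\|_1\le C\varepsilon_N^\beta.$$

The weights $\max_l\hat\eta_l-\hat\eta_k$ can also be passed to CLM's cost-sensitive algorithm.

At a single feature value, consider the *uniform design* $s_j=sj/J$, $\mathbb P(Z=j)=1/J$. The unbiased estimate $\hat p_{jk}=\frac JN\sum_i\mathbb I\{Z_i=j,D_i=1,Y_i^\star=k\}$ has variance at most $Jp_{jk}/N$. Hence
$$\mathbb E\|\hat p-p\|\le\Big(K\sum_{j,k}\operatorname{Var}\hat p_{jk}\Big)^{1/2}\le J\sqrt{K/N}=:\varepsilon_N.\tag{3}$$

### 6.2. Learning with Second Opinions

**Theorem 6.2.** Let $\beta<\omega(c)$. For the uniform design with $J\ge C\log N$ and $\varepsilon_N\le1/2$,
$$\mathfrak R_{N,n}(\mathsf d)\le C\varepsilon_N^\beta+Ce^{-n/C}.$$

Take $J=\lceil\log^2N\rceil$ and let $\beta$ approach its limit in each of Proposition 4.1 and Theorems 4.2, 6.1 and 6.2. This gives our main result.

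**Theorem 6.3 (Minimax Exponents).** Fix $K\ge2$ and $0<c<s<1$. With the infimum taken over all designs with top rate $s$,
$$
\inf_{\mathsf d}\mathfrak R_{N,n}(\mathsf d)=
\begin{cases}
N^{-\frac1\pi\arcsin(c/\sqrt s)+o(1)}&\text{if }n=o(\log N),\\[2pt]
N^{-\frac1\pi\arcsin\sqrt c+o(1)}&\text{if }n/\log N\to\infty.
\end{cases}
$$
The uniform design with $\lceil\log^2N\rceil$ decision-makers attains both rates.

## 7. Numeric Illustration

The table evaluates the exponents in Theorem 6.3. For comparison, additivity on the probability scale gives exponent $1/2$ with two decision-makers.

| $c$ | $s$ | Without second opinions | With second opinions |
|---|---|---|---|
| 0.75 | 0.9 | 0.290 | 0.333 |
| 0.50 | 0.8 | 0.189 | 0.250 |
| 0.10 | 0.8 | 0.036 | 0.102 |

For small $c$, the two exponents are of order $c$ and $\sqrt c$. Both tend to zero, so overlap without a known constant guarantees no polynomial rate.

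## 8. Conclusion

In the logit-additive model with overlap, the constant excess risk of CLM's rules can be improved to $N^{-\frac1\pi\arcsin(c/\sqrt s)+o(1)}$, and no further without additional data. The lower bounds cover every design, but the matching upper bounds need selection rates spread over $(0,s]$. We have not determined the exponent for a narrower range of rates or for $n\asymp\log N$. We also make no claim that the projection step is computationally efficient.

## A. Analytic Preliminaries

The substitution $t=r/(1-r)$ shows that $\mathcal B$ is the class of complete Bernstein functions. We use two standard facts (Schilling et al., 2012, Chapters 6–7).

**(B1)** A function on $(0,\infty)$ lies in $\mathcal B$ if and only if it is nonnegative and extends holomorphically to $\Omega$ with nonnegative imaginary part on the upper half-plane. Its measure $\nu$ is unique, has total mass $f(1)$, and has mass $f(0+)$ at $r=0$.

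**(B2)** The convex cone $\mathcal B$ is closed under finite pointwise limits. If $f,g\in\mathcal B$ and $g\not\equiv0$, then $f\circ g$ and $z/g(z)$ lie in $\mathcal B$.

Since $\kappa_r(z)$ is continuous on $[0,1]\times\Omega$, every compact $Q\subset\Omega$ has a constant $C_Q$ such that
$$|f(z)|\le C_Qf(1)\qquad(f\in\mathcal B,\ z\in Q).\tag{4}$$
On $(0,\infty)$, each $f\in\mathcal B_1$ is nondecreasing and concave, and $f(z)$ lies between $1$ and $z$. By concavity,
$$f'\ge1-f(b)\ \text{ on }(0,b]\qquad(f\in\mathcal B_1,\ b<1).\tag{5}$$

## B. Supplements for Lower Bounds

### B.1. Two Lemmas

**Lemma B.1.** For $b\in(0,1)$ and $N\ge16$, there is a holomorphic function $H$ on $\Omega$, real on $(0,\infty)$, such that
$$|H|\le1\text{ on }\Omega,\qquad|H|\le2N^{-1/2}\text{ on }(0,b],\qquad H(1)\ge\tfrac12N^{-\omega(b)/2}.$$
Both functions $\sqrt z(1\pm H(z))$ lie in $\mathcal B$. Consequently $\sqrt zH(z)=\int\kappa_r(z)\,d\nu(r)$ for a signed measure $\nu$ of total variation at most $1$.

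*Proof.* Let $\theta=(\log N)/\pi$ and
$$H(z)=\frac{\cosh\big(\theta\arccos\sqrt{b/z}\big)}{\cosh(\theta\pi/2)}.$$
The cosine maps the strip $|\operatorname{Re}\zeta|<\pi/2$ onto the right half-plane, with fibers $\{\pm\zeta\}$. Since $\cosh(\theta\zeta)$ is even, $H$ is well defined and holomorphic. It is real for $z>0$, where $\zeta=\arccos\sqrt{b/z}$ is real or imaginary.

We have $|\cosh(\theta\zeta)|\le\cosh(\theta\operatorname{Re}\zeta)$, and $\zeta$ is imaginary for $z\in(0,b]$. The denominator lies in $[\sqrt N/2,\sqrt N]$, and the numerator at $z=1$ is at least $\frac12e^{\theta\arccos\sqrt b}$. The three bounds follow.

The function $\operatorname{Im}[\sqrt z(1\pm H)]$ is harmonic on the upper half-plane and is $O(|z|^{1/2})$. It tends to zero at points of $[0,\infty)$. At negative points its lower limit is nonnegative, because $\operatorname{Re}(1\pm H)\ge0$. The Phragmén–Lindelöf principle shows that it is nonnegative, so (B1) applies.

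Take $\nu$ to be half the difference of the two representing measures, whose masses sum to $2$. ∎

**Lemma B.2.** Consider two models with design $\mathsf d$, supported on labels $\{1,2\}$, with $\eta_1=\frac12+\gamma$ and $\eta_1=\frac12-\gamma$ for some $\gamma>0$. Suppose that
$$p^{(i)}_{jk}\ge s_j/5,\qquad|p^{(1)}_{j1}-p^{(2)}_{j1}|\le2s_jN^{-1/2}$$
for all $j$ and all $i,k\in\{1,2\}$. Then every learner without second opinions has expected excess risk at least $\gamma e^{-40}/2$ in one of the two models.

*Proof.* Given $Z=j$, the rejection probabilities agree, so the $\chi^2$ divergence of one observation is at most $2(4s_j^2/N)/(s_j/5)\le40/N$. The Kullback–Leibler divergence between the samples is therefore at most $40$. Every test errs with probability at least $e^{-40}/4$ in one model (Tsybakov, 2009, Theorem 2.2). A wrong label costs at least $2\gamma$. ∎

### B.2. Proofs in Section 4

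*Proof of Proposition 4.1.* Choose $\delta\in(0,1)$ so small that $(s-\delta\sqrt c)/(1-\delta)\in(c,1)$. This number equals $\kappa_r(c)$ for some $r\in(0,1)$. Set $G(y)=\delta\sqrt y+(1-\delta)\kappa_r(y)$, so that $G(c)=s$.

With $H$ from Lemma B.1 for $b=c$, put
$$P_1=\tfrac12\big(G\pm\delta\sqrt y\,H\big),\qquad P_2=G-P_1,\qquad y_j=G^{-1}(s_j).$$
For each sign, $P_1$ and $P_2$ lie in $\mathcal B$ and vanish at $0+$, so they define a model. The two models share the leniencies and the law of $R$. Second opinions thus have the same law in both and only randomize the learner.

Since $\delta\sqrt y\le G(y)$ and $N\ge16$, Lemma B.2 applies with $\gamma=\delta H(1)/2$. ∎

*Proof of Theorem 4.2.*

**Step 1: two selection curves.** For $\rho\in(0,1)$ with $c^\rho<s$, define
$$A=\frac{s-c^\rho}{1-c^\rho},\quad B=\frac sA,\quad G_1(y)=\frac{By^\rho}{B-1+y^\rho},\quad G_2(y)=A+(1-A)y^\rho.$$
Then $0<A<s<1<B$. Both $G_i$ lie in $\mathcal B_1$ and satisfy $G_i(c)=s$.

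For $0<A'<A$ and $B'>B$, let
$$M(w)=\frac{(w-A')(B'-1)}{(1-A')(B'-w)},\qquad b=M(s).$$
The map $M$ is increasing from $(A',B')$ onto $(0,\infty)$, and $M(1)=1$. We have
$$\frac{s-A}{1-A}=c^\rho,\qquad\frac{B-1}{B-s}=\frac{c^\rho}{s},$$
so $b\to c^{2\rho}/s$ as $A'\to A$ and $B'\to B$. Fix $\rho,A',B'$, independently of $N$ and $\mathsf d$, such that $\omega(b)<\beta$.

**Step 2: splitting the perturbation.** Take $H$ from Lemma B.1 for this $b$, and put $F(w)=\sqrt{M(w)}\,H(M(w))$. Then $|F|\le2N^{-1/2}$ on $[A,s]$, and $F(1)=H(1)$.

Direct calculation gives $\kappa_r(M(w))=\ell_\lambda(w)$, where
$$\ell_\lambda(w)=\frac{w-A'}{(1-A')(1+\lambda(w-1))},\qquad\lambda=\frac{1-r}{1-A'}-\frac r{B'-1}.$$
Thus $F=\int\ell_\lambda\,d\nu(\lambda)$, where $\nu$ is a signed measure on $[-\frac1{B'-1},\frac1{1-A'}]$ of total variation at most $1$. Moreover,
$$\ell_\lambda(w)-\ell_\lambda(w')=\frac{(1-\lambda(1-A'))\,(w-w')}{(1-A')(1+\lambda(w-1))(1+\lambda(w'-1))}.\tag{6}$$

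Let $\Omega_i$ be the closure of $G_i(\Omega)$. We bound $|1+\lambda(w-1)|$ away from zero in two cases.

- *Case $\lambda\le0$ and $w\in\Omega_1$.* The set $\Omega_1$ is the image of the closed sector $|\arg v|\le\pi\rho$, including $0$ and $\infty$, under $v\mapsto Bv/(B-1+v)$. It is compact and meets the real line in $[0,B]$. Any zero of $1+\lambda(w-1)$ is real and at least $B'$. Compactness gives a positive lower bound.
- *Case $\lambda>0$ and $w\in\Omega_2$.* Write $w=A+v$ with $v$ in the same sector. Then $1+\lambda(w-1)=[1-\lambda(1-A)]+\lambda v$, and the bracket is at least $(A-A')/(1-A')$. The modulus of the sum is at least the bracket times $\cos(\pi\rho/2)$.

Define
$$F_1(w)=\int_{\lambda\le0}\big(\ell_\lambda(w)-\ell_\lambda(0)\big)d\nu,\qquad F_2(w)=\int_{\lambda>0}\ell_\lambda(w)\,d\nu+\int_{\lambda\le0}\ell_\lambda(0)\,d\nu.$$
Then $F_1(0)=0$ and $F_1+F_2=F$ on $[A,1]$. Each $F_i$ is holomorphic on $G_i(\Omega)$ and commutes with complex conjugation. By (6), it is $L$-Lipschitz on $\Omega_i$ for some $L\ge1$ independent of $N$. In particular, $|F_1(1)|\le L$ and $|F_2(1)|\le2L$.

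**Step 3: two label curves.** Set $\delta=A/(24L)$ and $\vartheta=\frac12-\frac\delta2(F_1(1)-F_2(1))$. Define
$$\psi_1(w)=\vartheta w+\delta F_1(w)\ \text{ on }\Omega_1,\qquad\psi_2(w)=\vartheta w-\delta F_2(w)\ \text{ on }\Omega_2.$$
Each $\psi_i(w)-w/2$ is $\frac18$-Lipschitz on $\Omega_i$. Extend $\psi_2$ continuously to $[0,A]$ by
$$\psi_2(w)=\psi_1(w)-\delta F(A)\,w/A.$$
Along the real axis, both functions now vanish at $0$ and have slopes in $[\frac14,\frac34]$. They satisfy
$$\psi_1(1)-\tfrac12=\tfrac12-\psi_2(1)=\tfrac\delta2H(1),\qquad|\psi_1(w)-\psi_2(w)|\le wN^{-1/2}\ \text{ on }[0,s].\tag{7}$$

Applying the Lipschitz bound to $w$ and $\bar w$ gives
$$|\operatorname{Im}\psi_i(w)-\tfrac12\operatorname{Im}w|\le\tfrac18|\operatorname{Im}w|\quad\text{on }\Omega_i.$$
By (B1), both $\psi_i\circ G_i$ and $G_i-\psi_i\circ G_i$ lie in $\mathcal B$. Their measures define a probability law for $(R,Y^\star)$ on $[0,1]\times\{1,2\}$.

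For $i=1$ this law has no mass at $R=0$. With $y_j=G_1^{-1}(s_j)$, it is a model with $p_{j1}=\psi_1(s_j)$ and $\eta_1=\psi_1(1)$.

**Step 4: removing the atom.** For $i=2$ the law has mass $A$ at $R=0$, of which $\psi_2(A)$ has label 1. Replace this atom by units indexed by $v\in[0,A]$, distributed according to Lebesgue measure, with
$$R=e^{-T(2-v)},\qquad\mathbb P(Y^\star=1\mid v)=\psi_2'(v),$$
where $T>0$. This preserves $\eta_1=\psi_2(1)$.

The new selection curve satisfies $G^T\le G_2$ on $(0,1]$. The nodes $y_j=(G^T)^{-1}(s_j)$ therefore have maximum at least $c$, and we obtain a model with design $\mathsf d$. Write $\psi^T=P_1^T\circ(G^T)^{-1}$, and let $T\to\infty$.

- For fixed $y\in(0,1]$, the point $(G^T(y),P_1^T(y))$ tends to $(G_2(y),\psi_2(G_2(y)))$.
- For $y=e^{-T(2-w)}$ with $w\in(0,A)$, the acceptance probability tends to $\mathbb I\{v<w\}$ for almost every new unit, and to $0$ for every other unit. The point therefore tends to $(w,\psi_2(w))$.

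Both limits follow from dominated convergence. Since every $\psi^T$ is 1-Lipschitz, $\psi^T\to\psi_2$ throughout $[0,1]$. Choose $T$ such that
$$|\psi^T(s_j)-\psi_2(s_j)|\le s_j\min\{N^{-1/2},1/20\}\quad\text{for all }j.$$
By (7), Lemma B.2 now applies with $\gamma=\delta H(1)/2$. Hence $\mathfrak R_{N,0}(\mathsf d)\ge C^{-1}N^{-\beta/2}$.

**Step 5: second opinions.** In any model with design $\mathsf d$, let $V$ be the probability that the most lenient decision-maker accepts a given unit. A second opinion consists of two rejections with probability at least $\mathbb E(1-V)^2\ge(1-s)^2$, whichever pair is chosen.

Given the sample and the learner's randomness, all second opinions are therefore rejections with probability at least $(1-s)^{2n}$. On this event the learner agrees with a learner that uses no second opinions and simulates rejections. Thus $\mathfrak R_{N,n}(\mathsf d)\ge(1-s)^{2n}\mathfrak R_{N,0}(\mathsf d)$. ∎

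## C. Supplements for Stable Identification

### C.1. An Extrapolation Lemma

**Lemma C.1.** Let $b\in(0,1)$ and $0<\beta<\omega(b)$. Let $E\subset\Omega\setminus(0,\infty)$ have no accumulation point in $\Omega$. There exist $a\in(0,b)$, a bounded domain $W\supset[a,1]$ with $\overline W\subset\Omega\setminus E$, and a constant $C_0$ with the following property.

Let $\varepsilon\in(0,1/2]$, and let $f$ be holomorphic on $W$, real on $[a,1]$ and bounded by $1$. Suppose every closed subinterval of $[a,b]$ of length $1/(C_0\log(1/\varepsilon))$ contains a point where $|f|\le\varepsilon$. Then $|f(1)|\le C_0\varepsilon^\beta$.

*Proof.* **Step 1: from the interval to the point $1$.** The map $\zeta\mapsto b/\sin^2\zeta$ sends the strip $0<\operatorname{Re}\zeta<\pi/2$ conformally onto $\mathbb C\setminus(-\infty,b]$. It sends the right edge to $(0,b]$ and the point $\arcsin\sqrt b$ to $1$. Planar Brownian motion started at $1$ therefore first meets $(-\infty,b]$ inside $(0,b]$ with probability $\omega(b)$.

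The motion almost surely avoids the countable set $E$. On the event just described, its stopped path is thus a compact subset of $\Omega\setminus E$.

Fix $\beta'\in(\beta,\omega(b))$, and exhaust $\Omega\setminus E$ by relatively compact domains. Monotone convergence gives $a$ and $W\supset[a,1]$ such that $[a,b]$ has harmonic measure at least $\beta'$ in $W\setminus[a,b]$, seen from $1$. The two-constants theorem (Ransford, 1995, §4.3) then gives
$$|f(1)|\le\big(\max_{[a,b]}|f|\big)^{\beta'}.\tag{8}$$

**Step 2: from the nodes to the interval.** Let $r_0$ be the distance from $[a,b]$ to $\partial W$. Fix $\lambda\ge1$ so large that $h=r_0e^{-\lambda}<b-a$ and $(1-3/\lambda)\beta'\ge\beta$. Put $l=\lceil\lambda^{-1}\log(1/\varepsilon)\rceil$, so that $l\le3\log(1/\varepsilon)$.

Take any interval $I\subset[a,b]$ of length $h$ and cut it into $2l$ equal parts. If $C_0\ge6/h$, we can choose a point with $|f|\le\varepsilon$ from every second part. The resulting nodes satisfy $|z_i-z_{i'}|\ge|i-i'|h/(2l)$. On $I$, the absolute values of their Lagrange polynomials sum to at most
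$$\sum_{i=1}^l\frac{(2l)^{l-1}}{(i-1)!\,(l-i)!}=\frac{(4l)^{l-1}}{(l-1)!}\le e^{3l}.$$
By Cauchy's estimate, the interpolation remainder is at most $(h/r_0)^l\le\varepsilon$. Hence $|f|\le(e^3+1)\varepsilon^{1-3/\lambda}$ on $[a,b]$, and (8) completes the proof. ∎

### C.2. Proofs in Section 5

*Proof of Lemma 5.1.* Write
$$h_i(y)=\frac{G_i(y)}y=\mathbb E\Big[\frac1{R+(1-R)y}\Big],$$
with the expectation taken in model $i$. This function is positive, continuous and nonincreasing.

For $\phi\in\mathcal B_1$, set $(T_i\phi)(z)=zh_i(\phi(z))$. By (B2), each function $z/(r+(1-r)\phi(z))$ lies in $\mathcal B_1$. So does their mixture $T_i\phi$, which is a pointwise limit of finite convex combinations.

At each $z>0$, the operator $T_2T_1$ acts on the value $\phi(z)$ by a nondecreasing continuous map. Its iterates starting from the identity function are therefore monotone at each $z$, and they lie between $1$ and $z$. They converge pointwise to some $\phi_1\in\mathcal B_1$ with $\phi_1=T_2T_1\phi_1$.

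Put $\phi_2=T_1\phi_1$. The identities $\phi_2=zh_1(\phi_1)$ and $\phi_1=zh_2(\phi_2)$ give (2), and $G_*=G_1\circ\phi_1$ lies in $\mathcal B_1$ by (B2).

For the last claim, let $\Phi(w)=G_1^{-1}(w)G_2^{-1}(w)/w$ on $(0,1]$. It is strictly increasing, because $G_2^{-1}(w)/w=1/h_2(G_2^{-1}(w))$ is nondecreasing. By (2), $\Phi(G_*(z))=z$ for $z\in(0,1]$. If $w\ge\max_iG_i(c)$, then $w\ge c$ and
$$\Phi(G_*(c^2/w))=c^2/w\le\Phi(w).$$
Hence $G_*(c^2/w)\le w$. ∎

*Proof of Theorem 5.2.* Choose $b<c^2/s$ with $\omega(b)>\beta$. We may assume $\varepsilon\le(1-s)/2$ and $c^2/(s+\varepsilon)\ge b$, since otherwise the claim holds by enlarging $C$.

Let $\bar s\le s$ be the top rate of the first model, and put $w=\bar s+\varepsilon$. Corresponding selection rates differ by at most $\varepsilon$, so $w\ge\max_iG_i(c)$. Lemma 5.1 gives $G_*(b)\le w$. By (5), $G_*'\ge(1-s)/2$ on $(0,b]$.

Define
$$f=\sum_k\operatorname{sgn}\big(\eta_k^{(1)}-\eta_k^{(2)}\big)\big(P_k^{(1)}\circ\phi_1-P_k^{(2)}\circ\phi_2\big).\tag{9}$$
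By (B2) and (4), $f$ is holomorphic on $\Omega$ and $|f|\le2C_Q$ on each compact $Q\subset\Omega$. We also have $f(1)=\|\eta^{(1)}-\eta^{(2)}\|_1$ and
$$|f(z)|\le\big\|m^{(1)}(G_*(z))-m^{(2)}(G_*(z))\big\|_1\qquad(0<z\le1).$$

Let $S$ be the union of $[\bar s,w]$ and the selection rates of the first model. By (1), the two label curves differ by at most $2\varepsilon$ at those rates, and hence by at most $4\varepsilon$ on $S$.

Every closed subinterval of $(0,w]$ of length $\Delta$ meets $S$. Therefore every closed subinterval of $(0,b]$ of length $2\Delta/(1-s)$ contains a point where $|f|\le4\varepsilon$. Apply Lemma C.1 with $E=\varnothing$ to $f/\max\{4,2C_{\overline W}\}$. ∎

*Proof of Theorem 5.3.* Let $\mathcal G=\{G\in\mathcal B_1:G(c)=s\}$. By (4), Montel's theorem and (B2), $\mathcal G$ is compact under locally uniform convergence on $\Omega$. The uniform distance on $[c/2,c]$ is continuous for this topology and separates points by the identity theorem. It therefore metrizes $\mathcal G$.

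Fix $G_0\in\mathcal G$. It is nonconstant, so $G_0'>0$ on $(0,\infty)$. Let $E$ be its set of critical points in $\Omega$, and take $a$ and $W$ from Lemma C.1 with $b=c$.

Since $G_0'$ has no zero on $\overline W$, there are $\delta,\mu>0$ such that the closed $\delta$-neighborhood $Q$ of $\overline W$ lies in $\Omega$ and
$$|G_0(u)-G_0(z)|\ge\mu|u-z|\qquad(z\in\overline W,\ |u-z|\le\delta).$$

Suppose that $|G_i-G_0|<\mu\delta$ on $Q$ for $i=1,2$. By Rouché's theorem, for each $z\in W$ the equation $G_i(u)=G_0(z)$ has exactly one solution $u=\phi_i(z)$ with $|u-z|<\delta$, and that solution is simple. Thus $\phi_i:W\to Q$ is holomorphic. By uniqueness and conjugation symmetry it is real on $[a,1]$, where it equals $G_i^{-1}\circ G_0$.

Define $f$ by (9) with these maps. It is holomorphic on $W$, bounded by $2C_Q$, and satisfies $f(1)=\|\eta^{(1)}-\eta^{(2)}\|_1$. Also, $|f(z)|\le\varepsilon$ whenever $z\in[a,c]$ and $G_0(z)$ is a selection rate. By (5), every closed subinterval of $[a,c]$ of length $\Delta/(1-s)$ contains such a point. Lemma C.1 gives the conclusion for all pairs in this open neighborhood of $G_0$, with a constant depending on $G_0$.

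Finitely many of these neighborhoods cover $\mathcal G$. Let $C$ be the largest of their constants, and let $\tau$ be smaller than a Lebesgue number of the cover. ∎

## D. Supplements for Minimax Learning

*Proof of Theorem 6.1.* At each $x$, the arrays $p$ of the fitted and true models differ by at most
$$\varepsilon=2\|\hat p(x)-p(x)\|+\varepsilon_N.$$
Since $\varepsilon\ge\varepsilon_N$, the mesh condition of Theorem 5.2 holds when $\varepsilon\le1/2$. Hence $\|\hat\eta(x)-\eta(x)\|_1\le C\varepsilon^\beta$, and this bound is trivial when $\varepsilon>1/2$. Jensen's inequality gives $\mathbb E\varepsilon^\beta\le(3\varepsilon_N)^\beta$.

For $k\ne\hat t$, we have $\hat\eta_k\le\hat\eta_{\hat t}$ and so $\eta_k-\eta_{\hat t}\le|\eta_k-\hat\eta_k|+|\hat\eta_{\hat t}-\eta_{\hat t}|$. This proves the first inequality. ∎

*Proof of Theorem 6.2.* Take $\tau\le1$ from Theorem 5.3, and put $\xi=\tau c(1-s)/13$. For $C$ large, the mesh is at most $\xi/2$. We can then choose at most $2/\xi+1$ decision-makers, called *anchors*, such that every point of $(0,s]$ is within $\xi$ of an anchor's selection rate.

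**Step 1: estimating the anchors' nodes.** The node $y_J=c$ is known. Divide the second opinions equally among the anchors $j\ne J$, pairing each with decision-maker $J$. Conditional independence gives Rasch's identity
$$t_j:=e^{g_j-g_J}=\frac{\mathbb P(D_j=1,D_J=0)}{\mathbb P(D_j=0,D_J=1)}.$$
The denominator is at least $c(1-s)$, and $y_j=ct_j/(1-c+ct_j)$. By Hoeffding's inequality, the plug-in estimates satisfy $|\hat y_j-y_j|\le\xi$ at all anchors, except on an event of probability at most $Ce^{-n/C}$.

**Step 2: restricted projection.** Apply the procedure of Section 6.1 to the models that have design $\mathsf d$ and whose anchor nodes are within $\xi$ of the estimates. If there are none, output any label.

Outside the exceptional event, the true model is among the candidates. Let $G_1$ be its selection curve, and let $G_2$ and $y_j'$ belong to the fitted model.

For $y\in[c/2,c]$, choose an anchor with $|s_j-G_1(y)|\le\xi$. By (5), $|y_j-y|\le\xi/(1-s)$, and therefore $|y_j'-y|\le3\xi/(1-s)<c/4$. Concavity gives $G_2'\le4/c$ on $[c/4,c]$. Since $G_2(y_j')=s_j$,
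$$|G_2(y)-G_1(y)|\le\frac{12\xi}{c(1-s)}+\xi\le\tau.$$

Theorem 5.3 now applies with $\varepsilon=2\|\hat p-p\|+\varepsilon_N$. As in the previous proof, (3) bounds the expected excess risk outside the exceptional event by $C\varepsilon_N^\beta$. The exceptional event contributes at most $Ce^{-n/C}$. ∎
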